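# The Computational Neyman Bound for Estimating Treatment Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Neyman bound is the smallest variance with which an adaptive experiment can estimate an average treatment effect. Li, Simchi-Levi and Zhao attain it using regression oracles for the outcome means and variances. With high-dimensional covariates these oracles may be computationally out of reach, and this paper determines the optimal accuracy in that case. First, we prove the converse of their reduction. Every sequential experiment, with any estimator, can be converted in polynomial time into a learner whose augmented inverse probability weighted (AIPW) design matches the experiment's normalized local risk. When outcome probabilities are bounded away from zero, the learner needs only a constant multiple of the experiment's sample size. Second, we identify the exact efficiency bound of polynomial-size experiments, including those that see all covariates in advance. It equals the largest generalized Neyman bound among populations computationally indistinguishable from the true one. Finally, under a standard hardness assumption, computation alone can erase the entire gain from covariate adjustment or from adaptive allocation.

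## 1. Introduction

### 1.1 Background

An experimenter has $n$ subjects and two treatments, and wants to estimate the average treatment effect (ATE). Li, Simchi-Levi and Zhao (2024) ask for the best possible accuracy. They show that no unbiased adaptive experiment has variance below the generalized Neyman bound $V^*/n$. They approach this bound by "learning to design": regression oracles estimate the conditional means and variances, which then determine the allocation and the AIPW estimator.

The lower bound ignores computation, and the upper bound delegates it to the oracles. Consider a trial that records thousands of genetic markers, with outcomes driven by an unknown interaction among them. The trial may have enough subjects to identify the interaction, while every known algorithm for finding it is too slow.

It is not clear that the experiment must then suffer, since its target is a single number. Balancing designs remove variance without fitting any model, and an estimator need not have the AIPW form. This raises the following question.

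*What is the best accuracy of an experiment that must run in polynomial time, and can it be reached without learning the outcome model?*

We show that learning cannot be avoided.

**Theorem (Informal).** If a sequential experiment with $n$ subjects has mean squared error at most $v/n$ near a population, then an AIPW design with variance about $v$ per subject can be learned by calling that experiment as a black box. For non-degenerate outcomes this takes polynomial time and $O(n)$ observations from an ordinary randomized trial.

Section 2 formulates the problem, and Section 3 treats unbiased experiments as a warm-up. Section 4 gives the reduction for arbitrary estimators. Section 5 derives the computational efficiency bound. Sections 6 and 7 discuss open questions and conclude. All proofs are in the appendix.

### 1.2 Literature Review

**Adaptive experimental design.** Hahn, Hirano and Karlan (2011), Kato et al. (2020) and Li, Simchi-Levi and Zhao (2024) attain the generalized Neyman bound by learning the allocation. Armstrong (2022) proves the local asymptotic minimax bound over a broad class of designs. We use his least favorable direction, which is equally informative in both arms. Li and Simchi-Levi (2026) express the bound through the average propensity score and attain it by regression adjustment or by balancing. Cytrynbaum (2026) studies the limits of balancing as the dimension grows. The lower bounds in this literature are information-theoretic.

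**Estimation and prediction.** The closest classical result is due to Klaassen (1987). In a fixed i.i.d. model, he shows that a locally asymptotically linear estimator yields a consistent estimator of its influence function. Spiess (2025) represents unbiased estimators in randomized trials as sample-splitting regression adjustments. Our main theorem assumes neither linearity nor unbiasedness, allows adaptive designs, and controls both sample size and running time.

Rubin and van der Laan (2008) use the AIPW variance as a training loss. Robins and Ritov (1997) show that efficiency bounds need not be uniformly attainable. Balakrishnan, Kennedy and Wasserman (2023) prove rate optimality of first-order methods when the accuracy of the nuisance estimates is given.

**Computational indistinguishability.** We fit a model by repeatedly correcting it against a distinguisher. This method comes from the regularity lemma of Trevisan, Tulsiani and Vadhan (2009), its uniform version (Vadhan and Zheng 2013), multicalibration (Hébert-Johnson et al. 2018) and outcome indistinguishability (Dwork et al. 2021). Marcussen, Putterman and Vadhan (2025) apply it to testing between two product distributions. The second equality in Theorem 3 is an instance of the duality between unpredictability and pseudoentropy (Vadhan and Zheng 2012, Hu and Vadhan 2025). What is new is that this quantity governs the exact first-order risk of all designs and estimators.

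### 1.3 Technical Difficulties and Methodology Contribution

**A constructive local minimax theorem.** A biased estimator may reveal nothing at the true population, for instance by shrinking to a lucky guess. Classical proofs defeat such estimators by perturbing the population in the least favorable direction. That direction depends on the functions we want to learn. We therefore perturb in the direction that is least favorable for a working model. If the experiment outperforms the working model's design, its influence function tells us how to correct the model.

**Preserving the sample size.** The usual hybrid argument loses polynomial factors in $n$. For sequential designs we avoid this by reducing the information inequality to a linear test on one subject. The number of corrections then does not grow with $n$, and subsampling lets each correction use $O(n)$ observations.

## 2. Problem Formulation

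A subject is $U=(X,Y^{(0)},Y^{(1)})$. The covariate lies in $\mathcal X=\{0,1\}^d$, and the potential outcomes lie in a set $\mathcal Y\subset[0,1]$ of $M\ge2$ rational numbers. Subjects are i.i.d. from a *population* $P$ with covariate law $P_X$. Given $X=x$, the outcome $Y^{(w)}$ has law $p_w(\cdot\mid x)$, mean $\mu_w(x)$ and standard deviation $\sigma_w(x)$. The ATE and the normalized generalized Neyman bound are
$$\tau(P)=\mathbb E(\mu_1-\mu_0),\qquad V^*(P)=\mathbb E(\sigma_0+\sigma_1)^2+\operatorname{Var}(\mu_1-\mu_0).$$
We say that $P$ has *floor* $\eta\ge0$ if $p_w(y\mid x)\ge\eta$ for all $x,w,y$. Every population has floor $0$.

A *record* is $Z=(X,W,Y^{(W)})$. It is a *trial record* if $W$ is an independent fair coin. For a function $g$ of a record, write
$$P[g]=\mathbb E_P\{g(X,0,Y^{(0)})+g(X,1,Y^{(1)})\}.$$
With $\chi(x,w,y)=(2w-1)y$, we have $\tau(P)=P[\chi]$.

**Experiments.** An experiment $\mathcal E$ is an algorithm with a finite random seed. It treats each of $n$ subjects once and returns an estimate $T$.

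- A *sequential* experiment sets $W_t=\pi_t(X_t)$. The map $\pi_t$ is determined by $\mathcal F_{t-1}$, which consists of the seed and the earlier records. This is the protocol of Li, Simchi-Levi and Zhao.
- A *general* experiment sees all $n$ covariates first. It then repeatedly picks an untreated subject and an arm, and observes the outcome. This also covers matching and rerandomization.

We impose no overlap condition.

**Risk.** Let $\mathcal N_\rho(P)$ contain the populations $P'$ such that, for all $x,w,y$,
$$|P'_X(x)-P_X(x)|\le\rho P_X(x),\qquad |p'_w(y\mid x)-p_w(y\mid x)|\le\rho .$$
The *local risk* is
$$R_\rho(\mathcal E,P)=\sup_{P'\in\mathcal N_\rho(P)}n\,\mathbb E_{P'}(T-\tau(P'))^2 .$$
The main case is the usual local scale $\rho=c/\sqrt n$. Some supremum is needed because a constant estimator has zero error at some populations.

**Learners.** A *rule* is a pair of functions $e:\mathcal X\to(0,1)$ and $b:\mathcal X\to[0,1]$. Write $e(x,1)=e(x)$ and $e(x,0)=1-e(x)$. The rule assigns treatment with probability $e(X)$ and uses the score
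$$\psi_{e,b}(x,w,y)=\frac{(2w-1)(y-b(x))}{e(x,w)} .$$
The AIPW score with fitted means $m_0,m_1$ is the case $b=(1-e)m_1+em_0$. The score has mean $\tau(P)$ and variance
$$V_P(e,b)=\mathbb E_P\,\ell_{e,b}(U)-\tau(P)^2,\qquad \ell_{e,b}(U)=\frac{(Y^{(1)}-b(X))^2}{e(X)}+\frac{(Y^{(0)}-b(X))^2}{1-e(X)} .$$
A *learner* takes training data and returns a program that evaluates a rule.

**Conventions.** The letter $C$ denotes absolute constants. Numerical parameters are rational, and $0<\varepsilon\le1/4$. "Polynomial" means polynomial in $d,n,M,1/\varepsilon$ and the bit lengths of the numerical inputs. We treat draws of biased coins and uniform variables as exact. Using polynomially many fair bits instead changes the bounds by exponentially small amounts.

## 3. A Warm-up: Unbiased Experiments

### 3.1 From a Learner to an Experiment

Minimizing $V_P$ amounts to learning the Neyman allocation and one weighted mean.

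**Lemma 1.** *For every rule,*
$$V_P(e,b)=V^*(P)+\mathbb E\,\frac{\{(1-e)\sigma_1-e\sigma_0\}^2+\{(1-e)\mu_1+e\mu_0-b\}^2}{e(1-e)} .$$

A learner that uses $N$ trial records gives the familiar *two-batch experiment*. It randomizes $N$ subjects by fair coins, learns $(\hat e,\hat b)$, and truncates $\hat e$ to $[\varepsilon,1-\varepsilon]$. It applies this rule to the other $n-N$ subjects and averages their scores.

**Proposition 1.** *Let $P$ have floor $\eta$, let $L=\mathbb E_PV_P(\hat e,\hat b)$, and suppose $n\ge N/\varepsilon$ and $\rho\le1$. The two-batch experiment is unbiased for every population, and*
$$R_\rho(\mathcal E,P)\le L+C\varepsilon(1+L)+\frac{C\rho}{\varepsilon}\Big(M+\min\{MN,\sqrt N/\eta\}\Big).$$

The rest of the paper concerns the converse.

### 3.2 The Influence Function of an Adaptive Experiment

Fix a sequential experiment and a population $P$. For a record $z=(x,w,y)$ with $w=\pi_t(x)$, let
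$$\Delta_t(z)=\mathbb E_P(T\mid\mathcal F_{t-1},Z_t=z)-\mathbb E_P(T\mid\mathcal F_{t-1}).$$
The first term is defined even when $z$ has probability zero: feed $z$ to the experiment and continue with subjects from $P$. Define the average propensity and the influence function by
$$\bar e_P(x,w)=\frac1n\sum_{t=1}^n\Pr(\pi_t(x)=w),\qquad \phi_P(x,w,y)=\sum_{t=1}^n\mathbb E\big[\mathbf 1\{\pi_t(x)=w\}\Delta_t(x,w,y)\big].$$

**Lemma 2.** *With the convention $0/0=0$:*

1. *$P[\phi_P]=0$ and $P[\phi_P^2/\bar e_P]\le n\operatorname{Var}_PT$.*
2. *Along $P_\theta=(1-\theta)P+\theta P'$, we have $\frac{d}{d\theta}\mathbb E_{P_\theta}T=P'[\phi_{P_\theta}]-P[\phi_{P_\theta}]$.*

For an unbiased experiment, the influence function already contains a rule.

**Proposition 2.** *Suppose a sequential experiment is unbiased for every population. Then $0<\bar e_P<1$, and there is a real function $b$ with $\phi_P=\bar e_P\,(\psi_{\bar e_P,b}-\tau(P))$. Consequently*
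$$n\operatorname{Var}_PT\ \ge\ V_P(\bar e_P,b)\ \ge\ V^*(P).$$

The outer inequality is the lower bound of Li, Simchi-Levi and Zhao. The middle term shows that the experiment's response to one inserted subject encodes a rule at least as good as the experiment itself.

## 4. Learning from an Arbitrary Experiment

From now on we truncate $T$ to $[-1,1]$, which cannot increase its risk.

### 4.1 Three Ingredients

The first ingredient estimates the influence function from $O(n)$ records.

**Lemma 3.** *Given a sequential experiment and $Cn$ trial records from $P$, one can construct random functions $\tilde e$ and $\tilde\phi$ such that $\tilde e(x,\cdot)$ is a probability vector and*
$$\|\mathbb E\tilde e-\bar e_P\|_\infty+\|\mathbb E\tilde\phi-\phi_P\|_\infty\le C/n,\qquad \mathbb E\,P[\tilde\phi^2]\le C(1+n\operatorname{Var}_PT).$$
*Each evaluation takes $O(n^2)$ runs of the experiment on stored records.*

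The second ingredient is a perturbation that we can apply to data. A *working model* $q$ assigns to each $x$ a distribution $q(x)$ on $\mathcal Y^2$. Let $Q$ be the population with covariate law $P_X$ and conditional law $q$. Denote its conditional marginals, means and standard deviations by $q_w,\mu^q_w,\sigma^q_w$, and put $\tau^q=\mu_1^q-\mu_0^q$.

Let $a_w(x)$ be the smallest positive multiple of $\varepsilon$ that is at least $\sigma_w^q(x)$. The model recommends the rule
$$e_q=\frac{a_1}{a_0+a_1},\qquad b_q=(1-e_q)\mu_1^q+e_q\mu_0^q .$$
Note that $e_q(x,w)\ge\varepsilon/2$. Define
$$h(x)=\tau^q(x)-\tau(Q),\qquad s(x,w,y)=\frac{(2w-1)(y-\mu^q_w(x))}{e_q(x,w)},\qquad k=h+s=\psi_{e_q,b_q}-\tau(Q).$$

Put $\kappa=\varepsilon/4$. A subject of the population $\mathsf C_qP$ is generated by one of two moves, chosen by a fair coin.

- **Selection.** Draw $U,U'$ from $P$. Keep $U$ with probability $\frac12+\kappa\{\tau^q(X)-\tau^q(X')\}$, and otherwise keep $U'$.
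- **Swap.** Draw $U$ from $P$. For each arm $w$, draw $y'\sim q_w(\cdot\mid X)$ and replace $Y^{(w)}$ by $y'$ with probability $2\kappa\{s(X,w,y')-s(X,w,Y^{(w)})\}_+$.

Both moves can be applied to trial records, and neither requires knowing $P$. Suppressing $(x,w)$, define
$$\mathsf Dg(y)=h\,g(y)+\sum_{y'}q_w(y')\,\{s(y')-s(y)\}_+\,\{g(y')-g(y)\}.$$

**Lemma 4.** *Let $v=V_Q(e_q,b_q)$ and $\bar v=\mathbb E\max_w\sum_yq_w(y\mid X)\,k(X,w,y)^2$. For every $P$ with covariate law $P_X$ and every $g$:*

1. *$(\mathsf C_qP)[g]-P[g]=\kappa P[\mathsf Dg]$, and $(1-\theta)P+\theta\mathsf C_qP\in\mathcal N_\theta(P)$ for $0\le\theta\le1$.*
2. *$Q[\mathsf Dg]=Q[kg]$.*
3. *$Q[k\chi]=Q[e_qk^2]=v$, and $V^*(Q)\le v\le\bar v\le V^*(Q)+5\varepsilon$.*

The third ingredient is online gradient descent (Zinkevich 2003), run separately at each $x$. Start from the uniform model $q^1$. Given a function $f_j$ of a subject, set
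$$q^{j+1}(x)=\Pi\Big(q^j(x)+\frac{\zeta}{G}\,\operatorname{round}_\zeta f_j(x,\cdot)\Big).\tag{1}$$
Here $\Pi$ is Euclidean projection onto the simplex, and $\operatorname{round}_\zeta$ rounds each entry toward zero to a multiple of $\zeta$. Let $Q^j$ be the population of $q^j$.

**Lemma 5.** *Let $J=\lceil G/\zeta^2\rceil$. If the possibly random functions $f_j$ satisfy $\mathbb E\sum_xP_X(x)\|f_j(x,\cdot)\|_2^2\le AG$, then*
$$\frac1J\sum_{j=1}^J\mathbb E\big(\mathbb E_Pf_j-\mathbb E_{Q^j}f_j\big)\le(3+A)\zeta .$$

### 4.2 The Reduction and Main Results

Given a working model $q$, an average propensity $\bar e$ and an influence function $\phi$, we use the test
$$g=(e_q+\bar e)k^2-2k\phi+2\,\mathsf D(\phi-\chi).\tag{2}$$
Lemma 4 gives $Q[g]\le5\varepsilon$ whatever the experiment does. Under the true population, the mean of the test is essentially at least the amount by which the experiment outperforms the rule $(e_q,b_q)$. Any such advantage therefore exposes an error in $q$.

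**Algorithm 1: Learning from an Experiment**

*Input:* a sequential experiment $\mathcal E$, parameters $\varepsilon,\rho,\eta$, and trial records from $P$.

1. In every incoming record, replace the outcome by a uniform element of $\mathcal Y$ with probability $\rho/2$. These are trial records from the mixture $P^\circ$ of $P$ and a population with uniform outcomes.
2. Set $\zeta=\varepsilon$, $G=C_0M^3\varepsilon^{-4}/(\eta+\rho)$ and $J=\lceil G/\varepsilon^2\rceil$, where $C_0$ is a large absolute constant.
3. For $j=1,\dots,J$, with $q=q^j$:
   - Draw $\theta$ uniformly from $[0,\rho/2]$.
   - Generate fresh trial records from $(1-\theta)P^\circ+\theta\mathsf C_qP^\circ$, and construct $\tilde e,\tilde\phi$ by Lemma 3.
   - Draw a fresh covariate $X'$. Let $\tilde g$ be (2) with $\bar e,\phi,\tau(Q)$ replaced by $\tilde e,\tilde\phi,\tau^q(X')$.
   - Apply (1) with $f_j(x,y_0,y_1)=\tilde g(x,0,y_0)+\tilde g(x,1,y_1)$.
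4. Return $(\hat e,\hat b)=(e_{q^j},b_{q^j})$ for a uniformly random $j\le J$.

The models are stored as programs and evaluated only at the covariates where they are needed.

**Theorem 1.** *Let $\mathcal E$ be any sequential experiment with $n$ subjects, and let $\varepsilon^{-2}n^{-1/2}\le\rho\le\varepsilon$. Algorithm 1 uses at most*
$$\frac{CM^3}{\varepsilon^6(\eta+\rho)}\;n$$
*trial records. For every population $P$ with floor $\eta$, its output satisfies*
$$\mathbb E\,V_P(\hat e,\hat b)\le(1+C\varepsilon)\,R_\rho(\mathcal E,P)+C\varepsilon .$$
*Training and each evaluation of the rule take polynomial time, given black-box access to $\mathcal E$.*

The theorem involves no model class, and one learner matches the experiment at all these populations simultaneously. For fixed $M$ and $\varepsilon$, it uses $O(n)$ records when $\eta$ is a positive constant, and $O(n^{3/2})$ records with no floor at all.

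Combining Theorem 1 with Proposition 1 gives an equivalence between design and learning.

**Corollary 1.** *Fix $\mathcal Y$ and $\eta>0$. Let $\mathcal P_d$ be any classes of populations with floor $\eta$, and let $v_d:\mathcal P_d\to[0,1]$ be any benchmark, such as $V^*$. Let $N_d\to\infty$ be polynomially bounded and computable in polynomial time. The following are equivalent, where each inequality is required on all of $\mathcal P_d$ for all large $d$.*

1. *For all $\delta,c>0$, some polynomial-time sequential experiment with $n=\Theta(N_d)$ subjects has $R_{c/\sqrt n}\le v_d+\delta$.*
2. *For all $\delta>0$, some polynomial-time learner with $O(N_d)$ trial records has $\mathbb EV_P(\hat e,\hat b)\le v_d+\delta$.*
3. *Statement 1 holds for an unbiased two-batch experiment.*

*The equivalence also holds with "polynomial-time" deleted from all three statements.*

**Remark 1.** The implied constants depend on $\delta$ and $c$. Balancing and frequent updates can therefore still help at a given sample size. They cannot change the order of the sample size at which a given level of efficiency becomes attainable.

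### 4.3 Designs That See All Covariates in Advance

For general experiments we obtain a polynomial reduction. Here the learner receives complete subjects, with both potential outcomes. Any coupling of the two outcomes will do, since the risk depends only on their conditional marginals.

**Theorem 2.** *Let $\mathcal E$ be any general experiment with $n$ subjects, and let $\varepsilon^{-2}n^{-1/2}\le\rho\le\varepsilon$. There is a learner that uses polynomially many complete subjects and, for every $P$, returns a rule with $\hat e(x,w)\ge\varepsilon/2$ and*
$$\mathbb E\,V_P(\hat e,\hat b)\le R_\rho(\mathcal E,P)+C\varepsilon .$$
*Training and each evaluation take polynomial time, given black-box access to $\mathcal E$.*

### 4.4 Why the Regression Oracles Are Needed

Li, Simchi-Levi and Zhao build an efficient experiment from a mean oracle and a variance oracle. Conversely, both oracles can be built from an efficient experiment.

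Let $(X,Y)$ be regression data with $Y\in\mathcal Y$, conditional mean $\mu$ and conditional standard deviation $\sigma$. Form a population $P$ by setting $Y^{(1)}=Y$ and drawing $Y^{(0)}$ independently and uniformly from $\mathcal Y$. Then $\mu_0$ and $\sigma_0>0$ are known constants, and complete subjects can be generated from the regression data.

**Corollary 2.** *Suppose $R_\rho(\mathcal E,P)\le V^*(P)+\varepsilon$, with $\rho$ as in Theorem 1. Using the resources of Theorem 1 if $\mathcal E$ is sequential, or of Theorem 2 otherwise, one obtains $\hat\mu,\hat\sigma$ with*
$$\mathbb E\{(\hat\mu(X)-\mu(X))^2+(\hat\sigma(X)-\sigma(X))^2\}\le C\varepsilon/\sigma_0 .$$

Thus any hardness result for predicting means or variances to constant accuracy is a hardness result for efficient experimentation. For sequential experiments and a fixed positive floor, sample size thresholds transfer up to constants.

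## 5. The Computational Neyman Bound

Fix $\mathcal Y$, and let $\mathbf P=(P_d)$ be any sequence of populations indexed by the covariate dimension. Define its *computational Neyman bound* as
$$V_{\rm poly}(\mathbf P)=\inf_{(e_d,b_d)}\ \limsup_{d\to\infty}V_{P_d}(e_d,b_d),$$
where the infimum is over rules computed by Boolean circuits of size polynomial in $d$. Write $\mathbf Q\approx\mathbf P$ if every polynomial-size circuit family distinguishes a subject of $Q_d$ from a subject of $P_d$ with advantage $d^{-\omega(1)}$.

**Theorem 3.** *For every $\mathbf P$ and every polynomially bounded $n_d\to\infty$,*
$$\lim_{c\to\infty}\ \inf_{(\mathcal E_d)}\ \limsup_{d\to\infty}R_{c/\sqrt{n_d}}(\mathcal E_d,P_d)\;=\;V_{\rm poly}(\mathbf P)\;=\;\max_{\mathbf Q\approx\mathbf P}\ \limsup_{d\to\infty}V^*(Q_d).$$
*The infimum is over general experiments with $n_d$ subjects computed by randomized circuits of polynomial size.*

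For a computationally bounded experimenter, structure that cannot be predicted therefore costs exactly as much as noise.

A circuit may be tailored to the population, so Theorem 3 measures the difficulty of computing a good rule. Theorems 1 and 2 also capture the difficulty of finding one, as the next example shows.

Fix a rational $\alpha\in(0,1/2)$. Let $X$ be uniform on $\{0,1\}^d$, and let $L$ be the parity of an unknown subset $S$ of its coordinates, flipped with probability $\alpha$. The *learning parity with noise* (LPN) assumption concerns a uniformly random $S$ (Blum et al. 1993). It states that no randomized polynomial-time algorithm distinguishes such samples, with non-negligible advantage, from samples in which $L$ is an independent fair coin.

With an independent fair sign $\xi$, consider two families of populations $P_S$.

| Hidden structure | $Y^{(1)}$ | $Y^{(0)}$ | $V^*$ | Variance $V_0$ of the rule $e=b=\frac12$ |
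|---|---|---|---|---|
| Means | $L$ | $L$ | $4\alpha(1-\alpha)$ | $1$ |
| Variances | $\frac{1+\xi L}2$ | $\frac{1+\xi(1-L)}2$ | $\frac14+\frac12\sqrt{\alpha(1-\alpha)}$ | $\frac12$ |

**Corollary 3.** *In both families, for all $\delta,c>0$, an experiment with $O(d)$ subjects and unlimited time has $\max_SR_{c/\sqrt n}\le V^*+\delta$ for large $d$. Under the LPN assumption, every polynomial-time general experiment with polynomially bounded $n_d\to\infty$ has*
$$\lim_{c\to\infty}\liminf_{d\to\infty}\max_SR_{c/\sqrt{n_d}}(\mathcal E,P_S)\ge V_0 .$$

As $\alpha\to0$, the ratio $V_0/V^*$ is unbounded in the first family. In the second it tends to two, the largest gain that Neyman allocation can offer over equal allocation.

## 6. Discussion of Potential Future Directions

**1. General designs.** Theorem 2 uses polynomially many complete subjects. We do not know whether $O(n)$ suffice.

**2. Continuous outcomes.** The reductions are polynomial in the number of outcome levels. They apply to an experiment for real outcomes when it is run on finitely valued ones, but we have not removed the dependence on $M$.

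**3. Second-order accuracy.** We have not optimized the powers of $\varepsilon$. The results determine the leading constant of the risk and leave the computational limits on lower-order terms open.

## 7. Concluding Remarks

Learning to design was proposed as one way to construct efficient experiments. We have shown that every accurate experiment contains a learner, whatever its allocation mechanism and estimator. The optimal accuracy under computational constraints is therefore the smallest AIPW variance among rules that can be computed or learned. This can be much larger than the generalized Neyman bound.

## 8. Appendix

### 8.1 Proof of Lemma 1 and Proposition 1

For Lemma 1, condition on $X$ and apply
$$\frac{A^2}{e}+\frac{B^2}{1-e}=(A+B)^2+\frac{\{(1-e)A-eB\}^2}{e(1-e)}$$
with $(A,B)=(\sigma_1,\sigma_0)$ and with $(A,B)=(\mu_1-b,\,b-\mu_0)$. The identity holds for any real $b$. It also gives $V^*(P)\le V_P(\frac12,\frac12)\le1$.

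For Proposition 1, truncation multiplies each $\hat e(x,w)$ by at least $1-\varepsilon$. It therefore increases $V_P$ by at most $2\varepsilon(1+V_P)$, and afterwards $\ell_{\hat e,\hat b}\le2/\varepsilon$.

Under any $P'$, the second-batch scores are conditionally i.i.d. with mean $\tau(P')$. The estimator is thus unbiased, with normalized variance $\frac n{n-N}\mathbb E_{P'}V_{P'}(\hat e,\hat b)$ for the truncated rule.

Let $P'\in\mathcal N_\rho(P)$. The laws of one trial record are within $M\rho$ in total variation, so $|V_{P'}-V_P|\le CM\rho/\varepsilon$ for truncated rules. The laws of the first batch are within $NM\rho$. If $\eta>0$, the likelihood ratio of one record is within $3\rho/\eta$ of one, so its Kullback–Leibler divergence is at most $9\rho^2/\eta^2$. By Pinsker's inequality, the first-batch laws are then also within $3\rho\sqrt N/\eta$. Multiplying the smaller distance by $2/\varepsilon$ and using $n/(n-N)\le1/(1-\varepsilon)$ proves the bound. ∎

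### 8.2 Proof of Lemma 2 and Proposition 2

The variables $\Delta_t(Z_t)$ are the martingale increments of $T$. Subject $t$ is independent of $\mathcal F_{t-1}$, so $P[\phi_P]=\sum_t\mathbb E\Delta_t(Z_t)=0$. By Cauchy–Schwarz,
$$\phi_P(x,w,y)^2\le n\,\bar e_P(x,w)\sum_t\mathbb E\big[\mathbf 1\{\pi_t(x)=w\}\Delta_t(x,w,y)^2\big].$$
Dividing by $\bar e_P$ and integrating gives $P[\phi_P^2/\bar e_P]\le n\sum_t\mathbb E\Delta_t(Z_t)^2\le n\operatorname{Var}_PT$.

For $u=(x,y_0,y_1)$, the definition of $\Delta_t$ gives
$$\sum_t\{\mathbb E_P(T\mid U_t=u)-\mathbb E_PT\}=\phi_P(x,0,y_0)+\phi_P(x,1,y_1).$$
Part 2 follows by applying the product rule to $P_\theta^{\otimes n}$, since $P'-P$ has total mass zero.

For Proposition 2, let $P'$ be the point mass at $u$, and write $\tau=\tau(P)$. Unbiasedness and Lemma 2 give
$$\phi_P(x,0,y_0)+\phi_P(x,1,y_1)=y_1-y_0-\tau\qquad\text{for all }u.$$
Hence $\phi_P(x,1,y)=y-c(x)$ and $\phi_P(x,0,y)=c(x)-y-\tau$ for some function $c$. Neither vanishes identically in $y$, so both average propensities are positive. Setting $b(x)=c(x)-\tau\,\bar e_P(x,1)$ gives the stated representation. Then $P[\phi_P^2/\bar e_P]=V_P(\bar e_P,b)$, and Lemmas 1 and 2 finish the proof. ∎

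### 8.3 Proof of Lemma 3

**Replay.** We use the replay method of Li et al. (2011). Offer i.i.d. trial records $Z_1,Z_2,\dots$ to the experiment. At step $t$, accept $(x,w,y)$ if $\pi_t(x)=w$. Otherwise discard it and leave the state unchanged.

The acceptance indicators are independent fair coins. They are independent of the seed and the accepted records, which have the law of a real run. Let $T_\infty$ be the resulting estimate.

Let $A_{i,t}$ be the event that exactly $t-1$ of the first $i-1$ records are accepted. A discarded record does not change the conditional mean of $T_\infty$. Thus, for $z=(x,w,y)$,
$$\mathbb E(T_\infty\mid Z_i=z)-\mathbb ET_\infty=\sum_{t=1}^n\Pr(A_{i,t})\,\mathbb E\big[\mathbf 1\{\pi_t(x)=w\}\Delta_t(z)\big].$$
The expected waiting time at each step is $\sum_i\Pr(A_{i,t})=2$. Summing the display over $i\ge1$ therefore gives $2\phi_P(z)$.

**Truncation.** Put $m=8n$. Let $H=T_\infty$ if the replay finishes within $m$ records, and $H=0$ otherwise. For $i\ge m-1$, Hoeffding's inequality gives $\Pr\{\mathrm{Bin}(i,\frac12)<n\}\le e^{-i/8}$. Since $|T|\le1$, uniformly in $z$,
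$$\Big|\sum_{i=1}^m\{\mathbb E(H\mid Z_i=z)-\mathbb EH\}-2\phi_P(z)\Big|\le2me^{-(m-1)/8}+2\sum_{i\ge m}e^{-i/8}\le\frac Cn.\tag{3}$$
Also $\operatorname{Var}H\le\operatorname{Var}_PT+e^{-n}$.

Run one truncated replay, choose $t\le n$ uniformly, and set $\tilde e(x,w)=\mathbf 1\{\pi_t(x)=w\}$. If the replay does not finish, set $\tilde e=1/2$. The bias is at most $e^{-n}$.

**Subsampling.** Store fresh records $Z_0,Z_1,\dots,Z_{2m}$. Independently for each $r\le m^2$, draw a seed, a uniform ordered sample of $m-1$ distinct records from $Z_1,\dots,Z_{2m}$, and a uniform insertion position. Let $H_r(z)$ be the value of $H$ with $z$ inserted at that position. Define
$$2\tilde\phi(z)=\frac1{m^2}\sum_{r=1}^{m^2}m\{H_r(z)-H_r(Z_0)\}.$$
Its expectation is the sum in (3), which proves the bias bound.

Given the stored records, $2\tilde\phi(z)$ has variance at most $4$. Its conditional mean is $F(z)-F(Z_0)$, where
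$$F(z)=m\binom{2m}{m-1}^{-1}\sum_{B\subset\{1,\dots,2m\},\ |B|=m-1}\bar H(z,Z_B)$$
and $\bar H$ is $H$ averaged over seeds and orderings.

Let $\bar H_j$ be the canonical kernels in the orthogonal decomposition of $\bar H$ (Hoeffding 1948), with second moments $\nu_j$. Then $\sum_{j\ge1}\binom mj\nu_j\le\operatorname{Var}H$. The part of $F$ that depends on $z$ is
$$m\sum_{j=0}^{m-1}\binom{m-1}{j}\binom{2m}{j}^{-1}\sum_{|B|=j}\bar H_{j+1}(z,Z_B).$$
For a fresh trial record $Z$, orthogonality gives
$$\begin{aligned}\mathbb E\{F(Z)-F(Z_0)\}^2&=2m^2\sum_{j=0}^{m-1}\binom{m-1}j^2\binom{2m}j^{-1}\nu_{j+1}\\&\le2m\sum_{j=0}^{m-1}(j+1)2^{-j}\binom m{j+1}\nu_{j+1}\ \le\ 2m\operatorname{Var}H .\end{aligned}$$
Here we used $m\binom{m-1}j=(j+1)\binom m{j+1}$ and $\binom{m-1}j\le2^{-j}\binom{2m}j$. Since $\mathbb E\,P[\tilde\phi^2]=2\,\mathbb E\tilde\phi(Z)^2$, the second moment bound follows. ∎

### 8.4 Proof of Lemma 4

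We have $|\tau^q|\le1$ and $|s(x,w,y')-s(x,w,y)|\le2/\varepsilon$, so both moves use valid probabilities.

**Part 1.** Selection produces the law $(1+2\kappa h)P$. The swap changes the conditional mean of $g$ by $2\kappa$ times the sum in the definition of $\mathsf Dg$. Averaging the two moves gives the identity.

The mixture with weight $\theta$ has covariate density $1+\theta\kappa h$ relative to $P_X$, and $|\kappa h|\le1/8$. Given $x$, its outcome law puts weight $\theta/\{2(1+\theta\kappa h)\}\le\theta$ on the swapped law and the rest on the original law. It thus lies in $\mathcal N_\theta(P)$.

**Part 2.** Fix $(x,w)$ and let $y,y'$ be independent draws from $q_w$. Exchanging them gives
$$\mathbb E\big[\{s(y')-s(y)\}_+\{g(y')-g(y)\}\big]=\tfrac12\mathbb E\big[\{s(y')-s(y)\}\{g(y')-g(y)\}\big]=\mathbb E[s(y)g(y)],$$
because $s$ has mean zero under $q_w$.

**Part 3.** Expanding shows that $Q[k\chi]$, $Q[e_qk^2]$ and $v$ all equal
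$$\mathbb E\Big\{h^2+\sum_w(\sigma_w^q)^2/e_q(X,w)\Big\}.$$
The representation $v=Q[e_qk^2]$ gives $v\le\bar v$, and Lemma 1 gives $V^*(Q)\le v$. Finally, for either arm,
$$\sum_yq_w(y\mid x)k^2=h^2+(a_0+a_1)^2\frac{(\sigma^q_w)^2}{a_w^2}\le h^2+(\sigma_0^q+\sigma_1^q+2\varepsilon)^2\le h^2+(\sigma_0^q+\sigma_1^q)^2+5\varepsilon .$$
Taking the maximum over $w$ and integrating gives $\bar v\le V^*(Q)+5\varepsilon$. ∎

### 8.5 Proof of Lemma 5

Fix $x$, and let $p$ be the conditional law of $(Y^{(0)},Y^{(1)})$ under $P$. Write $\lambda=\zeta/G$, and let $f_j'$ be the rounded vector. Projection does not increase the distance to $p$, so
$$\|q^{j+1}-p\|^2\le\|q^j-p\|^2-2\lambda\langle f_j',p-q^j\rangle+\lambda^2\|f_j\|^2 .$$
Rounding changes the inner product by at most $2\zeta$, and $\|q^1-p\|^2\le1$. Summing over $j$ and taking expectations bounds the average in the lemma by
$$\frac1{2\lambda J}+\frac{\lambda AG}2+2\zeta\le(3+A)\zeta .\qquad∎$$

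### 8.6 Proof of Theorem 1

Write $R=R_\rho(\mathcal E,P)$. Fix a round and condition on the earlier rounds, so that $q$ is fixed. Let
$$P_\theta=(1-\theta)P^\circ+\theta\mathsf C_qP^\circ,\qquad\beta(\theta)=\mathbb E_{P_\theta}T-\tau(P_\theta).$$
The population $P^\circ$ has covariate law $P_X$ and lies in $\mathcal N_{\rho/2}(P)$. By Lemma 4, $P_\theta\in\mathcal N_\rho(P)$ for $0\le\theta\le\rho/2$. Hence
$$n\operatorname{Var}_{P_\theta}T\le R,\qquad|\beta(\theta)|\le\sqrt{R/n}.\tag{4}$$
Let $g_\theta$ be the test (2) with $\bar e=\bar e_{P_\theta}$ and $\phi=\phi_{P_\theta}$.

**Step 1: The test under the working model.** By parts 2 and 3 of Lemma 4, the terms containing $\phi$ cancel, and
$$Q[g_\theta]=v+Q[\bar ek^2]-2v\le\bar v-v\le5\varepsilon .\tag{5}$$

**Step 2: The test under $P^\circ$.** We treat its three parts separately. Since $k$ is the score minus a constant,
$$P^\circ[e_qk^2]\ge V_{P^\circ}(e_q,b_q).$$
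Next, $2k\phi-\bar ek^2\le\phi^2/\bar e$ pointwise, and $P_\theta\ge(1-\rho)P^\circ$ as measures. Lemma 2 and (4) give
$$P^\circ[2k\phi-\bar ek^2]\le\frac{P_\theta[\phi^2/\bar e]}{1-\rho}\le\frac R{1-\rho}.$$
Finally, part 2 of Lemma 2 and part 1 of Lemma 4 give
$$P^\circ[\mathsf D(\phi-\chi)]=\beta'(\theta)/\kappa .$$

As in Hodges and Lehmann (1951), a bounded bias must have a small average slope. For $\theta$ uniform on $[0,\rho/2]$, (4) and $\rho\sqrt n\ge\varepsilon^{-2}$ yield
$$\frac2\kappa\,|\mathbb E\beta'(\theta)|\le\frac{32\sqrt R}{\varepsilon\rho\sqrt n}\le16\varepsilon(1+R).$$
Combining these bounds with (5) and $\rho\le\varepsilon$,
$$\mathbb E\{P^\circ[g_\theta]-Q[g_\theta]\}\ge V_{P^\circ}(e_q,b_q)-R-C\varepsilon(1+R).\tag{6}$$

**Step 3: The estimated test.** The variable $\tilde c=\tau^q(X')$ has mean $\tau(Q)$ and is independent of $(\theta,\tilde e,\tilde\phi)$. Since $\sum_w(e_q+\tilde e)(x,w)=2$, the function $f_j$ is affine in $\tilde c$ apart from the additive constant $2\tilde c^2$. That constant cancels in $\mathbb E_{P^\circ}f_j-\mathbb E_Qf_j$.

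For fixed $\tilde c$, the function $f_j$ is affine in $(\tilde e,\tilde\phi)$, with Lipschitz constant $C\varepsilon^{-2}$ in the supremum norm. By Lemma 3, estimation changes the left side of (6) by at most $C\varepsilon^{-2}/n$. This is at most $C\varepsilon$, because the condition on $\rho$ forces $n\ge\varepsilon^{-6}$. Removing the conditioning,
$$\mathbb E(\mathbb E_{P^\circ}f_j-\mathbb E_{Q^j}f_j)\ge\mathbb EV_{P^\circ}(e_{q^j},b_{q^j})-R-C\varepsilon(1+R).\tag{7}$$

**Step 4: The number of rounds.** From (2),
$$\|f_j(x,\cdot)\|_2^2\le CM^2\varepsilon^{-4}\Big(1+\sum_{w,y}\tilde\phi(x,w,y)^2\Big).$$
The population $P^\circ$ has floor $(\eta+\rho)/(2M)$, and $P^\circ\le2P_\theta$. Therefore
$$\sum_xP_X(x)\sum_{w,y}\tilde\phi(x,w,y)^2\le\frac{4M}{\eta+\rho}\,P_\theta[\tilde\phi^2].$$
By Lemma 3 and (4), Lemma 5 applies to $P^\circ$ with $A=1+R$ once $C_0$ is large enough. Averaging (7) over $j$ gives
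$$\mathbb EV_{P^\circ}(\hat e,\hat b)\le R+C\varepsilon(1+R).$$
Since $P^\circ\ge(1-\rho/2)P$, every rule satisfies $V_P\le V_{P^\circ}/(1-\rho/2)$. This proves the risk bound.

**Step 5: Resources.** Each round uses $Cn$ records, so the total is $CnJ$, as claimed.

The vector $f_j(x,\cdot)$ depends on $q^j$ only through $q^j(x)$ and values stored in round $j$. To evaluate the model at a new $x$, compute $q^1(x),q^2(x),\dots$ in order. This takes $O(JMn^2)$ runs of the experiment and no evaluations at other covariates. Training needs $O(nJ)$ such evaluations.

The rounded updates have a common denominator, and each projection multiplies the denominator by an integer at most $M^2$. All numbers therefore have polynomial bit length. Finally, $J$ is polynomial because $1/\rho\le\sqrt n$. ∎

### 8.7 Proof of Theorem 2

**Step 1: An information bound for the working model.** Fix $q$, and let $Q_\theta=(1-\theta)Q+\theta\mathsf C_qQ$ for $0\le\theta\le\rho$. By Lemma 4, the law of $(X,Y^{(w)})$ under $Q_\theta$ has density $1+\theta\kappa k$ relative to its law under $Q$. Moreover $\tau(Q_\theta)=\tau(Q)+\theta\kappa v$ and $|\kappa k|\le1$.

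The likelihood ratio of the whole experiment is $\prod_i(1+\theta\kappa k(Z_i))$. Its logarithmic derivative is $\sum_iu(Z_i)$, where $u=\kappa k/(1+\theta\kappa k)$.

Under $Q_\theta$, the conditional mean of $u$ given $(x,w)$ is $u_0(x)=\kappa h/(1+\theta\kappa h)$. This does not depend on $w$ and has mean zero. Given all covariates, the terms $u(Z_i)-u_0(X_i)$ are martingale differences in the order of treatment. The Fisher information therefore satisfies
$$I(\theta)\le n\,\mathbb E_{Q_\theta}\max_w\mathbb E_{Q_\theta}(u^2\mid X,w)=n\sum_xP_X(x)\max_w\sum_y\frac{q_w(y\mid x)\,\kappa^2k^2}{1+\theta\kappa k}\le\frac{n\kappa^2\bar v}{1-\rho}.$$

We use the van Trees inequality (Gill and Levit 1995). Consider a smooth model on a finite sample space, a target that is linear in $\theta$ with slope $a$, and a smooth prior density $\lambda$ vanishing at the endpoints of its interval. The inequality states that the Bayes squared error is at least $a^2/(\int I\lambda+\int\lambda'^2/\lambda)$.

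Take $\lambda(\theta)=30\,\theta^2(\rho-\theta)^2/\rho^5$, the density of the median of five uniform draws from $[0,\rho]$. Then $\int\lambda'^2/\lambda=40/\rho^2$, and
$$n\int\mathbb E_{Q_\theta}(T-\tau(Q_\theta))^2\lambda(\theta)\,d\theta\ge\frac{v^2}{\bar v/(1-\rho)+40/(n\kappa^2\rho^2)}\ge\frac{v^2}{v+C\varepsilon}\ge v-C\varepsilon .\tag{8}$$

**Step 2: A statistic that measures the gap.** Let $m=2n+7$, and write $D(U)=Y^{(1)}-Y^{(0)}$. Given $m$ subjects, draw $\theta\sim\lambda$. Use the last $2n+4$ subjects, two at a time, to generate $n+2$ subjects by applying $\mathsf C_q$ with probability $\theta$ and keeping the first of the pair otherwise. Run $\mathcal E$ on $n$ of these, and call the other two $U',U''$. Set
$$\Phi_q=\ell_{e_q,b_q}(U_1)-D(U_2)D(U_3)-n\{T-D(U')\}\{T-D(U'')\}.$$
Then $|\Phi_q|\le B:=4/\varepsilon+1+4n$. Its mean is the variance of the rule minus the normalized Bayes risk along the perturbed path. Lemma 4 and (8) give
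$$\mathbb E_{P^{\otimes m}}\Phi_q\ge V_P(e_q,b_q)-R_\rho(\mathcal E,P),\qquad\mathbb E_{Q^{\otimes m}}\Phi_q\le C\varepsilon .\tag{9}$$

**Step 3: Hybrid argument.** In round $j$, put $q=q^j$ and draw a uniform position $i\le m$. Fill the earlier positions with subjects from $P$. Fill the later ones with subjects from $Q$, obtained by drawing outcomes from $q$ at fresh covariates. Fix all internal randomness of $\Phi_q$.

Let $f_j(u)$ be $m\Phi_q$ with $u$ placed at position $i$. Telescoping over $i$ gives, conditionally on $q$,
$$\mathbb E(\mathbb E_Pf_j-\mathbb E_Qf_j)=\mathbb E_{P^{\otimes m}}\Phi_q-\mathbb E_{Q^{\otimes m}}\Phi_q .$$
Apply (1) with $\zeta=\varepsilon$ and $G=(MmB)^2$, and return the rule of a uniformly random round. Lemma 5 with $A=1$, together with (9), proves the risk bound.

The vector $f_j(x,\cdot)$ uses only $q^j(x)$ and the stored values of $q^j$ at that round's covariates. The running time is therefore polynomial, as in Step 5 of the proof of Theorem 1. ∎

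### 8.8 Proof of Theorem 3

**First equality.** Fix $\varepsilon$ and $c\ge2\varepsilon^{-2}$. For large $d$, Theorem 2 applies to $\mathcal E_d$ with a rational radius at most $c/\sqrt{n_d}$. Fix a realization of the training data and random bits whose rule is no worse than average. This rule has a polynomial-size circuit, and its variance is at most $R_{c/\sqrt{n_d}}(\mathcal E_d,P_d)+C\varepsilon$. Letting $\varepsilon\to0$ shows that the left side is at least $V_{\rm poly}$.

Conversely, apply Proposition 1 with $N=0$ to any polynomial-size rule. Let $d\to\infty$ and then $\varepsilon\to0$.

**Second equality.** Suppose $\mathbf Q\approx\mathbf P$. Take any polynomial-size rule and truncate its propensity to $[\varepsilon,1-\varepsilon]$. The functions $\ell_{e,b}$ and $D(U)=Y^{(1)}-Y^{(0)}$ are bounded and have polynomial-size circuits. Hence
$$V^*(Q_d)\le V_{Q_d}(e_d,b_d)=V_{P_d}(e_d,b_d)+o(1).$$
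Truncation costs at most $2\varepsilon(1+V_{P_d})$, so $\limsup_dV^*(Q_d)\le V_{\rm poly}$.

To attain this value, fix an integer $r\ge4$, and put $\varepsilon=1/r$, $\zeta=d^{-r}$ and $G=M^2$. Run (1), choosing $f_j$ to maximize $\mathbb E_{P_d}f-\mathbb E_{Q^j}f$ among the following functions:

- Boolean circuits of size at most $d^r$, with either sign;
- $D$ and $-D$;
- $(\varepsilon/4)\,\ell_{e_{q^j},b_{q^j}}$.

All are bounded by one in absolute value. By Lemma 5, in some round every one of these differences is at most $4\zeta$. Let $q$ be the model of that round and $Q_d^{(r)}$ its population. For fixed $r$, the rule $(e_q,b_q)$ has polynomial size. Lemma 4 gives
$$V_{P_d}(e_q,b_q)\le V_{Q_d^{(r)}}(e_q,b_q)+Cr\zeta\le V^*(Q_d^{(r)})+5/r+Cr\zeta .$$
Thus $\limsup_dV^*(Q_d^{(r)})\ge V_{\rm poly}-5/r$.

Choose increasing dimensions $d_r$ with $V^*(Q^{(r)}_{d_r})\ge V_{\rm poly}-6/r$. Set $Q_{d_r}=Q^{(r)}_{d_r}$, and set $Q_d=P_d$ in all other dimensions. In dimension $d_r$, circuits of size $d_r^r$ have advantage at most $4d_r^{-r}$. So $\mathbf Q\approx\mathbf P$, and $\mathbf Q$ attains the maximum. ∎

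### 8.9 Proof of Corollaries 1, 2 and 3

**Corollary 1.** Statement 3 implies statement 1 trivially. Given statement 1, take $\varepsilon$ small and $c=2\varepsilon^{-2}$. Theorem 1 applies for large $d$ and uses $O(n)$ records, which gives statement 2.

Given statement 2, pad the learner to use $N=\Theta(N_d)$ records, and apply Proposition 1 with $n=AN$. Its last term is at most $Cc/(\varepsilon\eta\sqrt A)+o(1)$. Choosing $\varepsilon$ small and then $A$ large gives statement 3. Both reductions are black-box, so they also apply without time restrictions.

**Corollary 2.** Theorem 1 or 2 gives $\mathbb EV_P(\hat e,\hat b)-V^*(P)\le C\varepsilon$. Put
$$\tilde\sigma=\frac{\hat e\,\sigma_0}{1-\hat e},\qquad\tilde\mu=\frac{\hat b-\hat e\mu_0}{1-\hat e},$$
and let $\hat\sigma,\hat\mu$ be their truncations to $[0,1]$. The integrand in Lemma 1 equals
$$\frac{\sigma_0}{\tilde\sigma}\{(\tilde\sigma-\sigma)^2+(\tilde\mu-\mu)^2\}.$$
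If $\tilde\sigma\le1$, this is at least $\sigma_0$ times the squared error of $(\hat\mu,\hat\sigma)$. If $\tilde\sigma>1$, it is at least $\sigma_0/4$ because $\sigma\le1/2$, while that squared error is at most $2$. Integrating proves the claim.

**Corollary 3.** In both families a record determines $L$, and the floor is at least $\alpha/2$. The true parity disagrees with $L$ with probability $\alpha$, and every other parity disagrees with probability $1/2$. By Hoeffding's inequality and a union bound, exhaustive search finds $S$ from $O(d)$ records with probability $1-o(1)$. Given $S$, use the optimal rule, rounded to sufficient precision. Proposition 1 gives the first claim.

For the second claim, convert samples $(X,L)$ into complete subjects as in the table, and run the learner of Theorem 2 with $c\ge2\varepsilon^{-2}$. On one further subject $U$, accept with probability $(\varepsilon/4)\,\ell_{\hat e,\hat b}(U)$.

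If $L$ is an independent fair coin, the population has $V^*=V_0$, so the expected loss is at least $V_0$. For noisy parities, $\tau=0$ and the expected loss is at most $\max_SR_{c/\sqrt{n_d}}+C\varepsilon$. Under the LPN assumption, the two expected losses differ by $o(1)$. Letting $\varepsilon\to0$ completes the proof. ∎
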